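\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mmse}{\operatorname{mmse}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Equivalence of Growing-Rank and Rank-One Tensor Factorization with Structured Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
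\maketitle

\begin{abstract}
Morsi and Rahman [arXiv:2609.06971] recently showed that symmetric tensor factorization of fixed rank and even order has the same limiting free entropy as its rank-one version. Their signal has centered i.i.d.\ entries and satisfies two further regularity hypotheses. We show that the equivalence does not require independent entries. Let the $M$ columns of the signal be independent vectors of norm ${\rm O}(\sqrt N)$ in $\R^N$, with arbitrary and possibly different laws, subject to one moment bound on their one-dimensional marginals. Let the order-$p$ tensor, for any $p\ge2$, be observed in Gaussian noise through any bounded linear map. We prove that, to leading order, the mutual information is the sum of the $M$ rank-one mutual informations whenever $M={\rm o}(N^{p-1})$. This range is optimal. For direct observations we obtain a scalar replica symmetric formula. For columns with a common non-zero mean, we find a different equivalent rank-one model in each window $N^{r-1}\ll M\ll N^r$. The proof uses no rank-$M$ variational formula. It increases the rank until the posterior means become insensitive to a further doubling.
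\end{abstract}

\section{Introduction}
Spiked matrix \cite{johnstone} and tensor \cite{tensorPCA} models are standard settings for studying the recovery of a low-rank signal from noisy data. A basic question is whether the spikes interfere with one another, or whether each is as easy to infer as if it were alone. We address this question for spikes with internal structure, such as samples of a Markov chain or words of a code.

Fix an order $p\ge2$ and a signal-to-noise ratio (SNR) $\lambda>0$. Let $X_0\in\R^{N\times M}$ be a random matrix with columns $x_1,\dots,x_M$. The data are
\begin{equation}\label{model}
Y=\sum_{k=1}^MT_k+Z,\qquad T_k:=\sqrt{\frac{\lambda}{pN^{p-1}}}\;\cA\big(x_k^{\otimes p}\big),
\end{equation}
where $\cA$ is a known linear map from $(\R^N)^{\otimes p}$ to a Euclidean space and $Z$ is an independent standard Gaussian vector in that space. The $k$-th \textit{rank-one model} is $Y_k:=T_k+Z$. The choice $\cA={\rm Id}$ gives the symmetric spiked tensor model. The convention of \cite{MR26} corresponds to a diagonal map $\cA_0$, whose weight is $1$ on entries with distinct indices and at most $\sqrt{p!}$ on the others. We work in the Bayes-optimal setting and study the mutual information $I(X_0;Y)$. It determines the \textit{free entropy} through
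\begin{equation}\label{free}
F_N(\lambda)=\frac1{NM}\Big(\frac12\E\Big|\sum_kT_k\Big|^2-I(X_0;Y)\Big).
\end{equation}

For $M=1$, the limit of $F_N$ is known for i.i.d.\ entries \cite{spikedtensor,ai} and for certain generative priors \cite{aubin,structured}. For fixed $M$, it is given by a variational problem over $M\times M$ matrices. This was proved in \cite{LBM} for even $p$ and i.i.d.\ rows, and in \cite{CMX} for all $p$ and for general priors satisfying concentration and differentiability assumptions. For $p=2$, Reeves \cite{reeves} treats general priors under a variance condition, and reaches $M={\rm O}(N^\alpha)$, $\alpha<1/20$, for independent rows.

The reduction to rank one is more recent. For $p=2$ and centered i.i.d.\ entries, it was predicted for all $M={\rm o}(N)$ in \cite{PBM} and proved for $M={\rm o}(\sqrt{\ln N})$ by Barbier, Ko, and Rahman \cite{BKR26}, who also raise the asymmetric problem. The closest result to ours is Theorem~1 of Morsi and Rahman \cite{MR26}. It gives the reduction for fixed $M$ and even $p$ when the entries are i.i.d., centered, and bounded, their law has no singular continuous part, and the limiting free entropies are analytic away from one rank-independent SNR. Both proofs analyze the maximizers of the matrix variational problem, using the product form of the prior.

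We prove the reduction without that product form, for every order and every bounded $\cA$, and up to the optimal rank. The two regularity hypotheses of \cite{MR26} are not needed.

\section{Outline and summary of results}
We write $|\cdot|$ and a dot for the Euclidean norm and inner product, also for tensors. For a random vector $S$, set $\Var S:=\E|S-\E S|^2$, $\mmse(S\mid\cF):=\E|S-\E[S\mid\cF]|^2$, and $\cI(S):=I(S;S+Z)$. The letters $Z,z,g$ denote standard Gaussian vectors independent of everything else. Constants $C$ may change from line to line. They never depend on $N$, $M$, or the priors, except through the bounds in the hypotheses. We begin with some standard facts.

\begin{lemma}\label{basic}
Let $S,S',V$ be bounded random vectors.
\begin{enumerate}
\item If $S$ lies in a fixed subspace of dimension at most $d$, then $\cI(S)\le\frac d2\ln(1+\Var S/d)\le\frac12\Var S$.
\item We have $\cI(S)\le\cI(S\oplus S')\le\cI(S)+\cI(S')$. If $S,S'$ are independent, the second inequality is an equality and $\cI(S+S')\le\cI(S)+\cI(S')$.
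\item For a matrix $H$, the quantity $\cI(HV)$ is a concave function of $Q=H^\intercal H$. Its gradient is $\frac12E_Q$, where $E_Q$ is the covariance matrix of $V-\E[V\mid HV+Z]$ \cite{palomar,RPD}. Thus, with $Q'=H'^\intercal H'$,
\begin{equation}\label{tangent}
\cI(H'V)\le\cI(HV)+\tfrac12\Tr\big(E_Q(Q'-Q)\big).
\end{equation}
\item We have $|\cI(S)-\cI(S')|^2\le\Var(S-S')\max\{\Var S,\Var S'\}$.
\end{enumerate}
\end{lemma}
Point 1) is the Gaussian capacity bound and point 2) is the chain rule. Inequality \eqref{tangent} also holds for singular $Q$, since $E_Q$ is continuous on the closed positive semidefinite cone when $V$ is bounded. For point 4), differentiate $\cI(S+t(S'-S))$ in $t$ using point 3) and apply the Cauchy--Schwarz inequality.

Let $P$ be a law on the ball of radius $D\sqrt N$ in $\R^N$, and let $\Phi(s)=\sum_{i=2}^pc_is^i$ with $c_i\ge0$. Without a product prior there is no scalar channel, so we define the \textit{replica symmetric potential} through the linear channel with input $x_0$:
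\begin{align}
\psi_P(\gamma;x_0)&:=\frac1N\E_z\ln\int e^{\sqrt\gamma\,x\cdot z+\gamma\,x\cdot x_0-\frac\gamma2|x|^2}\,dP(x),\nonumber\\
F^{\rm RS}_{P,\Phi}(s;x_0)&:=\psi_P(\Phi'(s);x_0)-\tfrac12\big(s\Phi'(s)-\Phi(s)\big),\nonumber\\
I^{\rm RS}(P,\Phi)&:=\E_{x_0\sim P}\Big[\tfrac12\Phi(|x_0|^2/N)-\sup_{s\in[0,D^2]}F^{\rm RS}_{P,\Phi}(s;x_0)\Big].\nonumber
\end{align}

\begin{theorem}\label{main}
Fix an integer $p\ge2$ and $\lambda,D>0$. Assume the following hypotheses:
\begin{enumerate}[label=\upshape(H\arabic*),ref=(H\arabic*)]
\item\label{H1} The columns $x_1,\dots,x_M$ are independent. Their laws $P_1,\dots,P_M$ are supported in the ball of radius $D\sqrt N$.
\item\label{H2} For all $k$ and all unit vectors $y\in\R^N$, we have $\E|y\cdot x_k|^\kappa\le D^\kappa$, where $\kappa=50p$.
\item\label{H3} The operator norm of $\cA$ is at most $D$.
\end{enumerate}
Then there is $C=C(p,\lambda,D)$ such that, for all $1\le M<N^{p-1}$,
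\begin{equation}\label{additive}
\sum_kI(x_k;Y)\le I(X_0;Y)\le\sum_kI(x_k;Y_k)\le\sum_kI(x_k;Y)+\frac{CNM}{\ln^{1/4}(N^{p-1}/M)}.
\end{equation}
If moreover $\cA={\rm Id}$ and $M={\rm o}(N^{p-1})$, then, with $\Phi(s)=\lambda s^p/p$,
\begin{equation}\label{formula}
\frac{I(X_0;Y)}{NM}=\frac1M\sum_{k=1}^MI^{\rm RS}(P_k,\Phi)+{\rm o}(1).
\end{equation}
If \ref{H2} is assumed only with $\kappa=2$, both statements hold with $N$ in place of $N^{p-1}$.
\end{theorem}

In particular, for matrices a bound on second moments suffices. For stationary columns the formula has a limit.

\begin{corollary}\label{ergodic}
Let each column consist of $N$ consecutive terms of an independent copy of a bounded, stationary, ergodic process with second moment $\rho$, and assume \ref{H2}. Set $\psi(\gamma):=\gamma\rho/2-\lim_N\cI(\sqrt\gamma x_1)/N$. For $\cA\in\{{\rm Id},\cA_0\}$ and $M={\rm o}(N^{p-1})$,
\begin{equation}\label{limit}
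\lim_{N\to\infty}\frac{I(X_0;Y)}{NM}=\frac{\lambda\rho^p}{2p}-\sup_{s\in[0,\rho]}\Big\{\psi(\lambda s^{p-1})-\frac{\lambda(p-1)}{2p}s^p\Big\}.
\end{equation}
For fixed $M$, the free entropy $F_N(\lambda)$ converges to the supremum in \eqref{limit}.
\end{corollary}

\begin{remark}
Centered bounded i.i.d.\ entries satisfy \ref{H2} by Hoeffding's inequality. The expression in braces is then the rank-one potential of \cite{MR26}, so Corollary~\ref{ergodic} contains Theorem~1 of that work. Hypothesis \ref{H2} also holds for centered bounded entries that are only $50p$-wise independent, for centered functions of a stationary, irreducible, aperiodic finite Markov chain, and for the uniform law on the sphere. The map $\cA$ can encode missing entries, a noise profile, or any noise covariance bounded below. Asymmetric factorization is included as well: let $x_k$ be the concatenation of the $p$ factors, which may be dependent, and let $\cA$ extract the corresponding block.
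\end{remark}

\begin{remark}
The range $M={\rm o}(N^{p-1})$ is optimal. Take $\cA={\rm Id}$, Rademacher entries, and $\lambda\le1/2$. Bounding relative entropy by $\ln(1+\chi^2)$ gives $\psi(\gamma)\le\ln\cosh\gamma\le\gamma^2/2$, so the right-hand side of \eqref{limit} is $\lambda/(2p)$. If $M\ge\alpha N^{p-1}$, point 1) of Lemma~\ref{basic} with $d=N^p$ gives $I(X_0;Y)/(NM)\le\frac1{2\alpha}\ln(1+\alpha\lambda/p)<\lambda/(2p)$.
\end{remark}

\begin{remark}
At polynomial rank, \eqref{additive} does not follow from near-orthogonality of the spikes alone. Let $d=N^{p-1}$, and replace $T_k$ by a concatenation of $\lfloor N/\ln d\rfloor$ independent uniformly chosen basis vectors of $\R^d$, each multiplied by $\sqrt{8\ln d}$. By Fano's inequality, $\cI(T_k)=(1+{\rm o}(1))N$. For $M=\lfloor\sqrt d\rfloor$, the covariance of $\sum_kT_k$ tends to zero in operator norm. However, each block of this sum takes at most $\binom{d+M}M$ values, so $\cI(\sum_kT_k)\le(\frac12+{\rm o}(1))NM$.
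\end{remark}

Hypothesis \ref{H2} forces the columns to be nearly centered. A common mean changes the equivalent rank-one model, in a way that depends on the rank.

\begin{theorem}\label{shifted}
Assume \ref{H1}--\ref{H3}, and generate $Y$ with $\mu+x_k$ in place of $x_k$, where $\mu\in\R^N$ is deterministic and $\nu:=|\mu|^2/N\le D^2$. Suppose that $M/N^{r-1}\to\infty$ and $M/N^r\to0$ for an integer $1\le r<p$. Define $T_k^{>r}$ as in \eqref{model}, keeping only the terms of $(\mu+x_k)^{\otimes p}$ of degree greater than $r$ in $x_k$. Then
\begin{equation*}
I(X_0;Y)=\sum_k\cI(T_k^{>r})+{\rm o}(NM).
\end{equation*}
If $\cA={\rm Id}$, equation \eqref{formula} holds with $\Phi(s)=\frac\lambda p\sum_{i=r+1}^p\binom pi\nu^{p-i}s^i$.
\end{theorem}

We now outline the proofs. By \eqref{tangent}, the deficit $\sum_k\cI(T_k)-\cI(\sum_kT_k)$ is bounded by the correlations between the posterior means of different spikes. These need not be small: identically distributed spikes have identical posterior means. However, the deficit per spike can only grow when we add independent copies of the whole signal, so we may bound it at a larger rank of our choice. After adding weak side information, a pigeonhole argument gives a rank at which revealing half of the columns hardly changes the estimate of a typical remaining column. This step is in the spirit of the pinning lemma \cite{montanari}.

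The main task is to pass from individual columns to the sum of their tensor powers without losing a factor that grows with the rank. For a symmetric tensor $\Theta$ of order $i$, define
\begin{equation*}
\|\Theta\|:=\sup_{|y|\le1}|\Theta\cdot y^{\otimes i}|,\qquad\|v\|_\Theta:=\sup_{|y|\le1}|\Theta\cdot(v\otimes y^{\otimes(i-1)})|.
\end{equation*}
By Banach's theorem \cite{banach}, $\|\Theta\|$ is also the norm of $\Theta$ as a multilinear form. Together with the mean value theorem, this gives
\begin{equation}\label{lip}
\|v\|_\Theta\le\|\Theta\|\,|v|,\qquad|\Theta\cdot(y^{\otimes i}-y'^{\otimes i})|\le i\,\|y-y'\|_\Theta\quad\text{for }|y|,|y'|\le1.
\end{equation}
Call a random vector $\xi\in\R^N$ \textit{$\kappa$-spread} if $|\xi|\le1$ and $\E|y\cdot\xi|^\kappa\le N^{-\kappa/2}$ for all unit $y$. Put $\kappa_1:=2$, and $\kappa_r:=50p$ for $r\ge2$. We prove the following in Section~\ref{s3}.

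\begin{proposition}\label{regular}
Let $1\le r<i\le p$ and $m\le N^r$, and set $\beta:=(m/N^r)^{1/(8p)}$. Let $\xi_1,\dots,\xi_m$ be independent and $\kappa_r$-spread. There is a symmetric tensor $\Theta$ of order $i$, which is a bounded function of $\xi_1,\dots,\xi_m$, such that
\begin{equation}\label{three}
\Var\Big(\sum_b\xi_b^{\otimes i}-\Theta\Big)\le C\beta^2m,\qquad\E\|\Theta\|^2\le C,\qquad\E\|g\|_\Theta\le C\beta\sqrt N.
\end{equation}
\end{proposition}

The last bound says that $y\mapsto\Theta\cdot y^{\otimes i}$ has small Gaussian-width gradient complexity, a notion due to Eldan \cite{eldan}. Section~\ref{s4} derives \eqref{additive} from these bounds. The rank-one models are then solved by the next result, which is proved in the appendices. Write $T_\Phi(x):=\sqrt N\bigoplus_i\sqrt{c_i}\,(x/\sqrt N)^{\otimes i}$, so that $T_\Phi(x)\cdot T_\Phi(x')=N\Phi(x\cdot x'/N)$.

\begin{proposition}\label{rankone}
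If $x_0\sim P$, then $\cI(T_\Phi(x_0))/N-I^{\rm RS}(P,\Phi)\to0$ as $N\to\infty$. The convergence is uniform over all laws $P$ on the ball of radius $D\sqrt N$ and over bounded sets of coefficients $c_i\ge0$.
\end{proposition}

\section{Properties of sums of spikes}\label{s3}
Throughout this section, $S:=\sum_b\xi_b^{\otimes i}$, $\Xi$ is the matrix with columns $\xi_1,\dots,\xi_m$, and $\Xi_U$ is its submatrix with columns in $U$.

\begin{proof}[Proof of Proposition~\ref{regular} for $r=1$]
Let $G=\Xi^\intercal\Xi$ have off-diagonal part $G^\circ$. By independence, $\E|G^\circ|^2\le m^2/N$, and so $\E|G|^2\le2m$. Let $\Pi$ be the spectral projection of $\Xi\Xi^\intercal$ for the interval $[0,2]$. Set $\Theta:=\Pi^{\otimes i}S$ and $G':=\Xi^\intercal\Pi\Xi$.

The matrix $G'$ is obtained from $G$ by setting the eigenvalues above $2$ to zero. Since $G\preceq{\rm Id}+G^\circ$, each such eigenvalue is at most twice the corresponding eigenvalue of $G^\circ$. Hence $|G-G'|\le2|G^\circ|$. All entries of $G$ and $G'$ lie in $[-1,1]$ and $i\ge2$, so
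\begin{equation*}
|S-\Theta|^2=\sum_{b,b'}\big((G_{bb'})^i-(G'_{bb'})^i\big)\le i\,|G-G'|\,(|G|+|G'|)\le4i\,|G^\circ|\,|G|.
\end{equation*}
The expectation of this is at most $Cm\sqrt{m/N}$. Next, for $|y|\le1$,
\begin{equation*}
\Big|\sum_b(\Pi\xi_b\cdot v)(\Pi\xi_b\cdot y)^{i-1}\Big|\le|\Xi^\intercal\Pi v|\,|\Xi^\intercal\Pi y|\le\sqrt2\,|\Xi^\intercal\Pi v|.
\end{equation*}
Thus $\|\Theta\|\le2$ and $\E\|g\|_\Theta\le\sqrt{2m}$, which proves \eqref{three}.
\end{proof}

For $r\ge2$ we separate the large and small values of $\xi_b\cdot y$, as in \cite{vershynin}. The large values are controlled by a simple version of the sparsification argument of Tikhomirov \cite{tikhomirov}.

\begin{lemma}\label{sparse}
Let $\xi_1,\dots,\xi_m$ be independent and $50p$-spread, with $m\le N^{p-1}$. If $N$ exceeds an absolute constant, there is an event $\cE$, determined by these vectors, with $\pP(\cE^c)\le2N^{-p}$ and on which
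\begin{equation*}
\sum_b(\xi_b\cdot y)^2\,\mathbf 1\{|\xi_b\cdot y|>N^{-1/3}\}\le2\quad\text{for all unit }y.
\end{equation*}
\end{lemma}
\begin{proof}
Let $t:=N^{-2/5}$. For a fixed unit vector $y$, Markov's inequality gives
\begin{equation}\label{markov}
\pP(|\xi_b\cdot y|>t)\le N^{-5p}.
\end{equation}
Let $\cE$ be the following event: for every non-empty $U\subseteq[m]$ and every unit $y$ in the range of $\Xi_U$, fewer than $|U|/2$ indices $b\notin U$ satisfy $|\xi_b\cdot y|>2t$.

If $|U|=u$, the unit sphere of the range of $\Xi_U$ has a $t$-net with at most $(3/t)^u\le N^u$ points. This net is independent of $(\xi_b)_{b\notin U}$. If the condition fails for $U$, then some point $y$ of the net has $|\xi_b\cdot y|>t$ for at least $u/2$ indices $b\notin U$. A union bound therefore yields
\begin{equation*}
\pP(\cE^c)\le\sum_{u\ge1}(mN)^u(mN^{-5p})^{u/2}\le\sum_{u\ge1}N^{-pu}\le2N^{-p}.
\end{equation*}

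Now work on $\cE$. Let $k_0:=\lceil3N^{2/3}\rceil$ and $\sigma:=\max_{|U|\le k_0}\|\Xi_U\|_{\rm op}$. For real $u\le k_0$, let $\chi(u)$ be the maximum of $\|\Xi_V^\intercal\Xi_U\|_{\rm op}$ over disjoint $U,V$ with $|U|\le u$ and $|V|\le k_0$. In particular, $\chi(u)=0$ for $u<1$. Take such $U,V$ and a unit vector $c$, and set $y=\Xi_Uc$. Outside a set $V'\subseteq V$ of size at most $u/2$, all $b\in V$ satisfy $|\xi_b\cdot y|\le2t\sigma$. Hence
\begin{equation*}
|\Xi_V^\intercal y|\le2t\sigma\sqrt{k_0}+\|\Xi_U^\intercal\Xi_{V'}\|_{\rm op}\le2t\sigma\sqrt{k_0}+\chi(u/2).
\end{equation*}
Iterating gives $\chi(k_0)\le2t\sigma\sqrt{k_0}(1+\log_2k_0)\le C\sigma N^{-1/15}\ln N$.

The off-diagonal terms of $|\Xi_Uc|^2$ sum to four times the average of $(\Xi_Vc_V)\cdot(\Xi_{U\setminus V}c_{U\setminus V})$ over all $V\subseteq U$. Thus $\sigma^2\le1+4\chi(k_0)$, which forces $\sigma^2\le2$ for large $N$. Since $k_0N^{-2/3}>2$, no unit $y$ can have $|\xi_b\cdot y|>N^{-1/3}$ for $k_0$ indices. The sum in the statement is therefore at most $\sigma^2$.
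\end{proof}

\begin{proof}[Proof of Proposition~\ref{regular} for $r\ge2$]
Note that $\beta\ge N^{-1/8}$. For bounded $N$ we may thus take $\Theta=0$. Otherwise, set $\Theta:=(S-\E S)\mathbf 1_\cE$. Then $\Var(S-\Theta)\le4m^2\pP(\cE^c)\le8m/N$, which gives the first bound.

Let $\ell\in\{i-1,i\}$, so that $\ell\ge2$. Let $a_b$ be functions of $\xi_b$ with $|a_b|\le K$ and $\E a_b^4\le\alpha^4$, and put $\Psi:=\sum_b(a_b\xi_b^{\otimes\ell}-\E[a_b\xi_b^{\otimes\ell}])$. We claim that
\begin{equation}\label{net}
\big(\E\,\mathbf 1_\cE\|\Psi\|^2\big)^{1/2}\le C\big(\alpha\sqrt{mN^{1-\ell}}+K+KN^{1-\ell/3}\big).
\end{equation}
By \eqref{lip}, $\|\Psi\|$ is at most twice the maximum of $|\Psi\cdot y^{\otimes\ell}|$ over a $1/(2\ell)$-net of the unit sphere. We choose one with at most $(1+4\ell)^N$ points. Split each term $a_b(\xi_b\cdot y)^\ell$ according to whether $|\xi_b\cdot y|>N^{-1/3}$.

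On $\cE$, the large parts contribute at most $2K$ by Lemma~\ref{sparse}. Their expectations contribute at most $KmN^{-5p}\le K$ by \eqref{markov}. The small parts are independent and bounded by $KN^{-\ell/3}$, and their second moments are at most $\alpha^2N^{-\ell}$ by the Cauchy--Schwarz inequality. By Bernstein's inequality, their centered sum exceeds $C(\alpha\sqrt{mN^{-\ell}u}+KN^{-\ell/3}u)$ in absolute value with probability at most $2e^{-u}$. A union bound over the net and integration over $u\ge N\ln(1+4\ell)$ prove \eqref{net}.

Taking $\ell=i\ge3$ and $a_b=1$ gives $\E\|\Theta\|^2\le C$, since $m\le N^{i-1}$.

For the last bound in \eqref{three}, condition on $g$. Take $\ell=i-1$, $K=\sqrt{2p\ln N}$, and $a_b=(g\cdot\xi_b)\mathbf 1\{|g\cdot\xi_b|\le K\}$, so that we may use $\alpha=|g|/\sqrt N$. Without the truncation, $\mathbf 1_\cE\|\Psi\|$ would equal $\|g\|_\Theta$. Given $\xi_b$, the variable $g\cdot\xi_b$ is Gaussian with variance at most one. The expected truncation error is therefore at most $2me^{-K^2/2}\le2$. Averaging \eqref{net} over $g$ gives
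\begin{equation*}
\frac{\E\|g\|_\Theta}{\sqrt N}\le C\big(\sqrt{m/N^{i-1}}+N^{-1/6}\sqrt{\ln N}\big)\le C\beta.\qedhere
\end{equation*}
\end{proof}

\section{Rank-one reduction}\label{s4}
The next lemma uses stochastic localization \cite{eldan}, in the Gaussian channel form of \cite{EAM}. It shows that if a further observation barely moves the posterior mean, then the signal is close to that mean in every seminorm of small Gaussian width.

\begin{lemma}\label{width}
Let $x$ be a bounded random vector, $\cG$ a $\sigma$-field, $\gamma>0$, and $x^+:=\E[x\mid\cG,\sqrt\gamma x+g]$. Let the bounded vector $\bar x$, the number $\omega$, and the seminorm $\|\cdot\|_*\le\omega|\cdot|$ be $\cG$-measurable. Then
\begin{equation*}
\E\|x-\bar x\|_*\le\frac2{\sqrt\gamma}\E\|g\|_*+\big(\E\omega^2\;\E|x^+-\bar x|^2\big)^{1/2}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $B$ be a Brownian motion independent of $(x,\cG)$. Put $y_t:=tx+B_t$, $\cG_t:=\cG\vee\sigma(y_u:u\le t)$, and $\hat x_t:=\E[x\mid\cG_t]$. The innovation $B'_t:=y_t-\int_0^t\hat x_u\,du$ is a $(\cG_t)$-martingale with the same quadratic variation as $B$. By L\'evy's characterization, it is a Brownian motion independent of $\cG$. We have
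\begin{equation*}
\gamma(x-\bar x)=B'_\gamma-B_\gamma+\int_0^\gamma(\hat x_t-\bar x)\,dt.
\end{equation*}
Each Brownian term has expected seminorm $\sqrt\gamma\,\E\|g\|_*$. Since $\hat x_t$ is a martingale and $y_\gamma$ is a sufficient statistic for the path, $\E|\hat x_t-\bar x|^2\le\E|\hat x_\gamma-\bar x|^2=\E|x^+-\bar x|^2$. The triangle and Cauchy--Schwarz inequalities finish the proof.
\end{proof}

\begin{proposition}\label{reduction}
Let $1\le r<p$ and $M<N^r$. Let $\xi_1,\dots,\xi_M$ be independent and $\kappa_r$-spread. Put $\tau(\xi):=\bigoplus_{i=r+1}^p\xi^{\otimes i}$ and $T_k:=\sqrt N\,\cB\tau(\xi_k)$, where $\cB$ is linear with operator norm at most $K$. Then
\begin{equation*}
\Delta:=\frac1{NM}\Big(\sum_k\cI(T_k)-\cI\Big(\sum_kT_k\Big)\Big)\le\frac{C(p,K)}{\ln^{1/4}(N^r/M)}.
\end{equation*}
\end{proposition}
\begin{proof}
Since $\Delta\le C$, we may assume that $N^r/M\ge4$. Set
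\begin{equation*}
J:=\lfloor\tfrac12\log_2(N^r/M)\rfloor,\qquad\gamma:=N/J^2,\qquad\beta_0:=2^{-J/(8p)}.
\end{equation*}
For $a=(k,v)\in[M]\times[2^J]$, let the $\xi_a$ be independent, with $\xi_a$ distributed as $\xi_k$. Let $T_a:=\sqrt N\,\cB(\tau(\xi_a)-\E\tau(\xi_a))$. This centering does not affect any mutual information. For $0\le j\le J$, let $\cF_j$ be generated by the observations
\begin{equation}\label{level}
\sum_{a\in[M]\times[2^j]}T_a+Z,\qquad\sqrt{(J-j)\gamma}\;\xi_a+z_a\quad(a\in[M]\times[2^j]).
\end{equation}
As $j$ grows, the rank increases and the side information weakens. Define $e_j:=\frac1M\sum_k\mmse(\xi_{(k,1)}\mid\cF_j)\in[0,1]$.

Fix $1\le j\le J$. Write $L=2^j$, $\cF=\cF_j$, and $\hat T_a=\E[T_a\mid\cF]$. Split $[M]\times[L]$ into $A:=[M]\times[L/2]$ and its complement $B$. Each has size $m=LM/2\le2^{-J}N^r$. The subscripts $A$ and $B$ denote sums over these sets.

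\textit{Step 1: Bounding the deficit by correlations.} Apply \eqref{tangent} to $V=(T_a,\xi_a)_a$. Let $H$ describe the observations \eqref{level}. Let $H'$ describe separate observations of all the $T_a$, with the same side channels. Then $Q'-Q$ has a block $-{\rm Id}$ for each pair $(T_a,T_b)$ with $a\ne b$, and vanishes elsewhere. Since $\E[T_a\cdot T_b]=0$, the corresponding block of $E_Q$ has trace $-\E[\hat T_a\cdot\hat T_b]$. Points 1) and 2) of Lemma~\ref{basic} give
\begin{equation*}
\cI(H'V)\ge L\sum_k\cI(T_k),\qquad\cI(HV)\le L\,\cI\Big(\sum_kT_k\Big)+\frac{LMJ\gamma}2.
\end{equation*}
It follows that
\begin{equation}\label{step1}
\Delta\le\frac1{2J}+\frac1{2NLM}\sum_{a\ne b}\E[\hat T_a\cdot\hat T_b].
\end{equation}

\textit{Step 2: Revealing half of the columns.} The model is invariant under permutations of the copies of each $\xi_k$ separately. Hence, for distinct $a=(k,v)$ and $b=(l,v')$, the number $c_{kl}:=\E[\hat T_a\cdot\hat T_b]$ does not depend on $v,v'$. From $\E|\sum_v\hat T_{(k,v)}|^2\ge0$ we get $-Lc_{kk}\le2\E|T_{(k,1)}|^2\le CN$. Therefore
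\begin{equation}\label{halves}
\sum_{a\ne b}\E[\hat T_a\cdot\hat T_b]=L^2\sum_{k,l}c_{kl}-L\sum_kc_{kk}\le4\E[\hat T_A\cdot T_B]+CNM.
\end{equation}
Let $\cG:=\cF\vee\sigma(\xi_b:b\in B)$. The operator $\Lambda:=\E[\,\cdot\mid\cG]-\E[\,\cdot\mid\cF]$ is an orthogonal projection in $L^2$ that annihilates constants. Define $W_i:=\Lambda\sum_{a\in A}\xi_a^{\otimes i}$ for $r<i\le p$. Since $T_B$ is $\cG$-measurable and $\E[T_A\cdot T_B]=0$,
\begin{equation*}
\E[\hat T_A\cdot T_B]=-\E[\Lambda T_A\cdot T_B]\le CN\Big(m\sum_i\E|W_i|^2\Big)^{1/2}.
\end{equation*}
Together with \eqref{step1} and \eqref{halves}, this gives
\begin{equation}\label{step2}
\Delta\le\frac1{2J}+C2^{-j}+C\Big(\frac1m\sum_i\E|W_i|^2\Big)^{1/2}.
\end{equation}

\textit{Step 3: From sums of tensors to individual columns.} Fix $i$. Apply Proposition~\ref{regular} to $(\xi_a)_{a\in A}$ to obtain a tensor $\Theta_0$, and set $\Theta:=\Lambda\Theta_0$. This tensor is symmetric and $\cG$-measurable. Both $\|\Theta\|$ and $\|v\|_\Theta$ are seminorms in $\Theta$. The projection property and Jensen's inequality thus give
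\begin{equation}\label{theta}
\E|W_i|^2\le m,\quad\E|W_i-\Theta|^2\le C\beta_0^2m,\quad\E\|\Theta\|^2\le C,\quad\E\|g\|_\Theta\le C\beta_0\sqrt N.
\end{equation}
For $a\in A$, let $\xi'_a$ be a random vector whose conditional law given $\cG$ is the conditional law of $\xi_a$ given $\cF$. Then $\Lambda\xi_a^{\otimes i}=\E[\xi_a^{\otimes i}-\xi_a'^{\otimes i}\mid\cG]$. By \eqref{theta} and \eqref{lip},
\begin{equation}\label{step3}
\E|W_i|^2\le C\beta_0m+\E[W_i\cdot\Theta]\le C\beta_0m+i\sum_{a\in A}\E\|\xi_a-\xi_a'\|_\Theta.
\end{equation}

Suppose we add to $\cG$ fresh observations $\sqrt\gamma\xi_a+g_a$ for all $a\in A$. The known sum $T_B$ can be subtracted from the data, and the two side channels for each $\xi_a$ combine into one with SNR $(J-j+1)\gamma$. The resulting estimation problem for $(\xi_a)_{a\in A}$ is exactly that of level $j-1$. Consequently,
\begin{equation}\label{chain}
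\mmse(\xi_a\mid\cF_{j-1})\le\mmse(\xi_a\mid\cG,\sqrt\gamma\xi_a+g_a)\le\mmse(\xi_a\mid\cF,\sqrt\gamma\xi_a+g_a)\le\mmse(\xi_a\mid\cF).
\end{equation}
Let $d_a\ge0$ be the difference between the two outer terms. By symmetry, the average of $d_a$ over $A$ is $e_j-e_{j-1}$.

Apply Lemma~\ref{width} with $\bar x=\E[\xi_a\mid\cF]$ and the seminorm $\|\cdot\|_\Theta$. For $x=\xi_a$, the quantity $\E|x^+-\bar x|^2$ is the fourth term of \eqref{chain} minus the second. For $x=\xi_a'$, it is the fourth term minus the third. In both cases it is at most $d_a$. The triangle inequality and \eqref{theta} give $\E\|\xi_a-\xi_a'\|_\Theta\le C(J\beta_0+\sqrt{d_a})$. Inserting this in \eqref{step3} and using Jensen's inequality, we find
\begin{equation*}
\frac1m\E|W_i|^2\le C\big(J\beta_0+\sqrt{e_j-e_{j-1}}\big).
\end{equation*}

\textit{Step 4: Averaging over the levels.} Returning to \eqref{step2}, we have shown that for every $1\le j\le J$,
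\begin{equation*}
\Delta\le C\big(J^{-1}+2^{-j}+\sqrt{J\beta_0}+(e_j-e_{j-1})^{1/4}\big).
\end{equation*}
The increments $e_j-e_{j-1}$ are non-negative and sum to at most one, while $\beta_0$ is exponentially small in $J$. Averaging over $j$ gives $\Delta\le CJ^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The first two inequalities in \eqref{additive} follow from the chain rule and the independence of the columns. For the third, set $\xi_k=x_k/(D\sqrt N)$. Proposition~\ref{reduction} applies with $r=p-1$, or with $r=1$ if only $\kappa=2$ is assumed. We may suppose that $N^r/M\ge4$, since $I(x_k;Y_k)\le CN$.

Let $x_1',\dots,x_M'$ be an independent copy of the columns, with spikes $T_k'$. Put $S=\sum_kT_k$ and $S'=\sum_kT_k'$. By the chain rule,
\begin{equation*}
\cI(S+S')-\cI(S)=\sum_kI(x_k';S+S'+Z\mid x_1',\dots,x_{k-1}').
\end{equation*}
By independence, conditioning the $k$-th term further on $x_k$ and $x'_{k+1},\dots,x'_M$ can only increase it. Doing so turns it into $I(x_k;Y)$. We now apply Proposition~\ref{reduction} to all $2M$ columns and use $\cI(S)\le\sum_k\cI(T_k)$:
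\begin{equation*}
\sum_kI(x_k;Y)\ge\cI(S+S')-\cI(S)\ge\sum_k\cI(T_k)-\frac{CNM}{\ln^{1/4}(N^r/M)}.
\end{equation*}
As $\cI(T_k)=I(x_k;Y_k)$, this proves \eqref{additive}. Equation \eqref{formula} then follows from Proposition~\ref{rankone}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{ergodic}]
The entries are bounded and only ${\rm O}(N^{p-1})$ multi-indices have a repetition. Passing from ${\rm Id}$ to $\cA_0$ therefore changes the signal by a vector of variance ${\rm O}(M)$. By point 4) of Lemma~\ref{basic}, it suffices to treat $\cA={\rm Id}$.

The output of the linear channel is stationary and ergodic. By the Shannon--McMillan--Breiman theorem for densities \cite{barron}, its normalized log-density with respect to i.i.d.\ Gaussian noise converges almost surely to the relative entropy rate, which is $\psi(\gamma)$. This normalized log-density is bounded by $C(1+|z|/\sqrt N)$ in absolute value, so $\psi_{P_1}(\gamma;x_1)\to\psi(\gamma)$ in $L^1$. These functions of $\gamma$ are uniformly Lipschitz (see Appendix~\ref{B}), so the suprema in $I^{\rm RS}$ converge too. The ergodic theorem gives $|x_1|^2/N\to\rho$. By the I-MMSE relation \cite{GSV}, $\psi$ is $\rho/2$-Lipschitz, so the limiting potential is non-increasing for $s\ge\rho$. This proves \eqref{limit}.

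For fixed $M$, hypothesis \ref{H2} gives $x_k\cdot x_l/N\to0$ in $L^2$ for $k\ne l$. The first term of \eqref{free} thus tends to $\lambda\rho^p/(2p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{shifted}]
The difference between the full signal and $\sum_kT_k^{>r}$ lies in a fixed subspace $\mathcal V$ of dimension at most $d=(r+1)N^r={\rm o}(NM)$. Both signals have variance at most $CNM$. By points 1) and 2) of Lemma~\ref{basic}, projecting either of them onto $\mathcal V^\perp$ changes its mutual information by at most $\frac d2\ln(1+CNM/d)={\rm o}(NM)$. The two projections coincide, so $I(X_0;Y)=\cI(\sum_kT_k^{>r})+{\rm o}(NM)$. Moreover, $T_k^{>r}=\sqrt N\,\cB\tau(x_k/(D\sqrt N))$ for a linear map $\cB$ of bounded norm. Proposition~\ref{reduction} gives the first claim.

Now let $\cA={\rm Id}$. Let $x_k^\perp$ be the projection of $x_k$ onto $\mu^\perp$, so that $\E|x_k-x_k^\perp|^2\le D^2$. The maps $x\mapsto T^{>r}(x)$ and $T_\Phi$ are $C$-Lipschitz on the ball. By point 4) of Lemma~\ref{basic}, replacing $x_k$ by $x_k^\perp$ in either one changes the mutual information by ${\rm O}(\sqrt N)$. For $x,x'\perp\mu$, terms of different degrees are orthogonal and $T^{>r}(x)\cdot T^{>r}(x')=N\Phi(x\cdot x'/N)$. The two maps therefore agree on $\mu^\perp$ up to an isometry. Hence $\cI(T_k^{>r})=\cI(T_\Phi(x_k))+{\rm O}(\sqrt N)$, and Proposition~\ref{rankone} applies.
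\end{proof}

\section{Conclusion}
Under \ref{H1}--\ref{H3}, spikes do not interfere at leading order as long as $M={\rm o}(N^{p-1})$. By \eqref{additive}, the data carry as much information about a typical column as they would if all other columns were revealed. The conclusion of \cite{MR26} suggests turning to more structured models to escape rank-one behavior. Our results show that, in this range of ranks and under our moment bound, it is not enough to introduce dependence within the columns, different priors for different columns, or a bounded linear distortion of the tensor.

The estimation error follows in the usual way. In the setting of Corollary~\ref{ergodic} with $\cA={\rm Id}$, the mutual information is concave in $\lambda$, so its derivative converges wherever the limit is differentiable. The I-MMSE relation and the envelope theorem, applied in the variable $\gamma=\lambda s^{p-1}$, then give
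\begin{equation*}
\lim_{N\to\infty}\frac1{MN^p}\mmse\Big(\sum_kx_k^{\otimes p}\,\Big|\,Y\Big)=\rho^p-s^*(\lambda)^p
\end{equation*}
for all but countably many $\lambda$, where $s^*(\lambda)$ is the maximizer in \eqref{limit}.

We have not optimized the exponent $50p$ or the rate in \eqref{additive}. The method does not determine the limit at the critical rank $M\asymp N^{p-1}$, nor at the ranks $M\asymp N^r$ that separate the windows of Theorem~\ref{shifted}.

\appendices
\section{The rank-one formula under concentration}\label{A}
By scaling, we take $D=1$. For $x_0\sim P$, consider the observations $\sqrt t\,T_\Phi(x_0)+Z$ and $\sqrt h\,x_0+z$. Let $N\cL_P(t,h)$ be their log-likelihood ratio with respect to pure noise. Set $F_P:=\E\cL_P$ and $f(t,h;x_0):=\E_{Z,z}\cL_P(t,h)$. Then $f(0,h;x_0)=\psi_P(h;x_0)$ and
\begin{equation*}
\cI(T_\Phi(x_0))/N=\E\big[\tfrac12\Phi(|x_0|^2/N)-f(1,0;x_0)\big].
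\end{equation*}
For a function $F$ on $\cR:=[0,1]\times[0,\Phi'(1)+2]$, define
\begin{equation*}
\cD[F]:=F(1,0)-\sup_{s\in[0,1]}\big\{F(0,\Phi'(s))-\tfrac12(s\Phi'(s)-\Phi(s))\big\}.
\end{equation*}
Proposition~\ref{rankone} will follow once we show that $\E|\cD[f(\cdot\,;x_0)]|\to0$ uniformly. We first assume that $\cL_P$ concentrates. This step is the adaptive interpolation method of \cite{ai}, with overlap concentration derived from a conditional I-MMSE relation as in \cite{reeves}.

\begin{lemma}\label{concentrated}
Let $1/N\le\delta\le1$. If $\E|\cL_P-F_P|\le\delta$ at every point of $\cR$, then $|\cD[F_P]|\le C\delta^{1/8}$.
\end{lemma}
\begin{proof}
Let $\cF$ be generated by the observations at $(t,h)$. Let $\bar x=\E[x_0\mid\cF]$, let $x$ be a conditionally independent posterior sample, and set $R=x\cdot x_0/N$. Put $q(t,h):=\E R=\E|\bar x|^2/N\in[0,1]$. The I-MMSE relation gives $\partial_hF_P=q/2$ and $\partial_tF_P=\E\Phi(R)/2$. The function $q$ is continuous, and $\partial_hq=\E|\operatorname{Cov}(x_0\mid\cF)|^2/N\in[0,N]$.

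Let $\eta:=\sqrt\delta$, $h\le\Phi'(1)+1$, and $d=d(t,h):=q(t,h+\eta)-q(t,h)$. Write $\bar x_u$ for the posterior mean after a further linear observation of SNR $u$. Then $\E|\bar x_u-\bar x|^2\le Nd$ for $u\le\eta$. Realize $\cL_P(t,h+\eta)$ by adding such an observation of SNR $\eta$. The I-MMSE relation, applied conditionally on $\cF$, gives
\begin{equation*}
\frac2\eta\E[\cL_P(t,h+\eta)-\cL_P(t,h)\mid\cF]=\frac{|\bar x|^2}N+\frac1{N\eta}\int_0^\eta\E[|\bar x_u-\bar x|^2\mid\cF]\,du.
\end{equation*}
Centering both sides shows that $\E\big||\bar x|^2/N-q\big|\le4\delta/\eta+2d$.

Next, apply Lemma~\ref{width} to $x_0$, with $\cG=\cF\vee\sigma(x)$ and the seminorm $v\mapsto|x\cdot v|$. This gives $\E|x\cdot(x_0-\bar x)|\le2\sqrt{N/\eta}+N\sqrt d$. The same bound holds for $\E|\bar x\cdot(x-\bar x)|$, by Jensen's inequality and the exchangeability of $x$ and $x_0$. Altogether, $\E|R-q|\le C(\delta^{1/4}+\sqrt d)$, so
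\begin{equation}\label{HJ}
|\partial_tF_P-\tfrac12\Phi(q)|\le C(\delta^{1/4}+\sqrt d).
\end{equation}

For $\epsilon\in[0,\delta^{1/4}]$, consider the path with $h_\epsilon(1)=\epsilon$ and $\dot h_\epsilon=-\Phi'(s_t)$. Here $s_t$ is either a constant $s\in[0,1]$ or $q_t:=q(t,h_\epsilon(t))$. Differentiating along the path gives
\begin{equation}\label{sumrule}
F_P(1,\epsilon)=F_P(0,h_\epsilon(0))+\frac12\int_0^1\big(\Phi(q_t)-q_t\Phi'(s_t)\big)\,dt+{\rm err}(\epsilon),
\end{equation}
where $|{\rm err}(\epsilon)|$ is bounded by the integral of \eqref{HJ} along the path. Since $q$ is non-decreasing in $h$, both choices satisfy $h_{\epsilon'}(t)-h_\epsilon(t)\ge\epsilon'-\epsilon$ for $\epsilon'\ge\epsilon$. Also, $\int_0^\infty d(t,h)\,dh\le\eta$. The average of $d(t,h_\epsilon(t))$ over $\epsilon$ is therefore at most $\delta^{1/4}$. For each choice of $s_t$, some $\epsilon$ thus has $|{\rm err}(\epsilon)|\le C\delta^{1/8}$.

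For constant $s_t=s$, convexity gives $\Phi(q_t)-q_t\Phi'(s)\ge\Phi(s)-s\Phi'(s)$. As $F_P$ is $\frac12$-Lipschitz in $h$, equation \eqref{sumrule} yields $\cD[F_P]\ge-C\delta^{1/8}$.

For $s_t=q_t$, choose $s\in[0,1]$ with $\Phi'(s)=\int_0^1\Phi'(q_t)\,dt$, so that $h_\epsilon(0)=\epsilon+\Phi'(s)$. Convexity gives $\Phi(q_t)-q_t\Phi'(q_t)\le\Phi(s)-s\Phi'(q_t)$. Integrating this in \eqref{sumrule} yields $\cD[F_P]\le C\delta^{1/8}$.
\end{proof}

\section{The rank-one formula for arbitrary priors}\label{B}
\begin{proof}[Proof of Proposition~\ref{rankone}]
Let $x,x'$ be independent posterior samples. Gaussian integration by parts gives
\begin{equation*}
\partial_tf=\E\big[\Phi(x\cdot x_0/N)-\tfrac12\Phi(x\cdot x'/N)\mid x_0\big].
\end{equation*}
The same formula gives $\partial_hf$, with $\Phi$ replaced by the identity. Thus the functions $f(\cdot\,;x_0)$ are $C$-Lipschitz and vanish at the origin. The Gaussian Poincar\'e inequality gives $\E_{Z,z}|\cL_P-f|\le C/\sqrt N$ on $\cR$.

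Fix $\delta\in(0,1/4)$. By the Arzel\`a--Ascoli theorem, we can partition the ball into $K$ Borel classes, on each of which $f(\cdot\,;x_0)$ varies by at most $\delta$ in the supremum norm on $\cR$. The number $K$ can be chosen independently of $N$, $P$, and the bounded coefficients of $\Phi$. The classes of mass less than $\delta/K$ have total mass at most $\delta$, so they contribute at most $C\delta$ to $\E|\cD[f(\cdot\,;x_0)]|$.

Let $\Omega$ be a class of mass $\pi\ge\delta/K$, and set $P':=P(\cdot\mid\Omega)$. By Bayes' rule,
\begin{equation*}
N(\cL_{P'}-\cL_P)=\ln\big(\pP(x_0\in\Omega\mid\cF)/\pi\big)\le\ln(K/\delta).
\end{equation*}
When $x_0\sim P'$, the mean of this variable is a relative entropy and hence non-negative. Its $L^1$ norm is therefore at most $2\ln(K/\delta)$. Consequently, for any $x_*\in\Omega$, any point of $\cR$, and all large $N$,
\begin{equation*}
\E_{x_0\sim P'}\E_{Z,z}|\cL_{P'}-f(\cdot\,;x_*)|\le\frac{2\ln(K/\delta)}N+\frac C{\sqrt N}+\delta\le2\delta.
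\end{equation*}
It follows that $|F_{P'}-f(\cdot\,;x_*)|\le2\delta$ on $\cR$, and that Lemma~\ref{concentrated} applies to $P'$ with $4\delta$ in place of $\delta$. Since $\cD$ is $2$-Lipschitz in the supremum norm, $|\cD[f(\cdot\,;x_*)]|\le C\delta^{1/8}$. Hence $\E|\cD[f(\cdot\,;x_0)]|\le C\delta^{1/8}$ for all $N$ above a threshold that does not depend on $P$ or $\Phi$. As $\delta$ was arbitrary, the proof is complete.
\end{proof}

\end{document}
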